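\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:}\ }{\mbox{\,$\blacksquare$}\par\medskip}

\begin{document}

\title{Timely Gossiping by Counting Missed Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a symmetric gossip network of $n$ nodes that track files, each of which changes at most once per time slot. The gossip protocol is restarted periodically, with independent runs. Kaswan and Ulukus showed that if a run delivers a single file to a random node in $O(1)$ time with probability bounded away from zero, then each node has $O(1)$ expected version age. They also proved the analogous $O(n)$ statement for $n$ files. We prove both theorems by one short count of the updates that a node has missed, with no auxiliary age process and no case analysis. We also verify the hypotheses from first principles for binary random linear coding, under the usual conventions that coefficient headers take no time and that a node may receive several pushes at once. Together, these give a self-contained proof that the $O(1)$ and $O(n)$ ages are achievable.
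\end{abstract}

\section{Introduction}

Large networks often have to keep their users informed without a central scheduler. Gossip protocols \cite{demers} do this by having each node repeatedly call a random partner and act on local knowledge alone.

For static content, performance is measured by the dissemination time. \cite{deb} shows that random linear coding (RLC) spreads $n$ messages to $n$ nodes in $O(n)$ rounds. \cite{sanghavi} gives an uncoded protocol, INTERLEAVE, which spreads $K$ pieces of a file in $O(K+\log n)$ rounds. \cite{haeupler} obtains the same order for RLC over the binary field, by reducing the analysis to the spread of one rumor.

For changing content, a natural measure is the \emph{version age}, the number of source updates by which a node lags. \cite{yates} finds that it is of order $\log n$ for Poisson gossiping of a whole file on the complete graph. In a slotted model that permits slicing and coding, Kaswan and Ulukus \cite{ku} achieve $O(1)$ age for one file and $O(n)$ age for $n$ files; see also the survey \cite{survey}. Their main theorem converts a constant probability of delivery in $O(1)$ time into $O(1)$ expected age. Their proof, the only one we know of, has four steps. It derives a recursion for the age, constructs a second process, shows by cases that this process dominates the age, and computes its distribution in order to bound its mean.

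In this paper, we replace these four steps with one observation. An update that is followed by $j$ complete runs of the protocol can contribute to a node's age only if the node failed in all $j$ runs. Linearity of expectation then gives a geometric series. This proves \cite[Thms.~1 and 2]{ku} in their original model and under their original hypotheses. The underlying device, summing tail probabilities, is standard. Geometric waiting times are also familiar from single unreliable links, where \cite{kadota} computes the mean age by a renewal argument and \cite{delfani} computes the mean version age from a stationary distribution.

To exhibit protocols that meet the hypotheses, \cite{ku} invokes the dissemination theorems of \cite{sanghavi} and \cite{deb}. We instead prove one short lemma on binary RLC, which serves both for one file and for many. The lemma is not needed for the two theorems. Up to constants, its statement is due to Haeupler \cite[Lemma~6.1]{haeupler}, and we use his reduction to a single rumor. To follow that rumor, we adapt the idea of tracking the reciprocal of the number of informed nodes, which Mosk-Aoyama and Shah \cite{mosk} use for the growth phase of rumor spreading. On the complete graph, subtracting $1/n$ from this reciprocal lets one inequality cover the whole process.

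\section{Gossiping with One File} \label{sect:single}

We work in the model of \cite{ku}. There are $n\geq 2$ nodes, one of which is the source. Time is slotted, and sending the whole file takes one slot. In each round of gossip, every node calls another node chosen uniformly at random. Source updates occur at slot boundaries, at most one per slot, and are otherwise arbitrary. Let $N^s_t$ be the version number at the source at time $t$, and let $N^i_t$ be that of the newest complete version at node $i$. The version age is $X^i_t=N^s_t-N^i_t$, with $X^i_0=0$. Since the age cannot increase inside a slot, it suffices to consider integer $t$.

The protocol is operated in \emph{cycles} of $c$ slots. Cycle $k\geq 0$ lasts from time $kc$ to time $(k+1)c$ and consists of a fresh run of the protocol on version $N^s_{kc}$. A node \emph{fails} in a cycle if that run does not deliver the file to it. As in \cite{ku}, the outcomes of different cycles are independent and identically distributed, and the network is symmetric, so that all non-source nodes have the same failure probability.

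\begin{theorem}[{cf.~\cite[Thm.~1]{ku}}]\label{thm1}
In the above model, suppose that there are constants $c,n_0\in\mathbb{N}$ and $p\in[0,1)$ such that, for all $n>n_0$, one run delivers the file to a random non-source node\footnote{If the random node is allowed to be the source, a non-source node fails with probability at most $pn/(n-1)$. The theorem then applies for large $n$ with $(1+p)/2$ in place of $p$.} within $c$ slots with probability at least $1-p$. Then, with cycles of $c$ slots, for all $n>n_0$, every node $i$ and every time $t$,
\begin{align}
\mathbb{E}[X^i_t]< c+\frac{c}{1-p}. \label{eq:main}
\end{align}
In particular, the age is $O(1)$ at each node.
\end{theorem}

\begin{Proof}
The source has age zero, and by symmetry any other node $i$ fails in a cycle with probability at most $p$. Write $t=kc+r$ with $0\leq r<c$. The age $X^i_t$ counts the updates up to time $t$ that are newer than the version at node $i$.

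At most $r$ of these arrived after time $kc$. For $0\leq j<k$, at most $c$ arrived in the interval $((k-j-1)c,\,(k-j)c]$. Each of the last $j$ completed cycles carried a version at least as new as all updates of this interval. Hence, those updates count only if node $i$ failed in all $j$ cycles, which by independence has probability at most $p^j$ (with $p^0=1$). Therefore,
\begin{align}
\mathbb{E}[X^i_t]\leq r+c\sum_{j=0}^{k-1}p^j< c+\frac{c}{1-p}, \label{eq:count}
\end{align}
as claimed.
\end{Proof}

We make three remarks on this proof. 1) The count holds on every sample path, so the source updates may depend on the gossip in any way. 2) For a given $n$, the bound (\ref{eq:main}) holds for any cycle length $c$ and any node that fails independently across cycles with probability at most $p$. Symmetry serves only to pass from a random node to each node. 3) The first inequality in (\ref{eq:count}) is an equality if the source is updated in every slot, the failure probability is exactly $p$, and deliveries are completed only at the ends of cycles. Hence, it cannot be improved from a knowledge of $c$ and $p$ alone.

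\subsection{An Achievable Gossiping Protocol: Sliced Binary RLC}

We now show that the hypothesis of Theorem~\ref{thm1} can be met. We use RLC with PUSH \cite{deb} over the field $\mathbb{F}_2$.

Let $x_1,\ldots,x_K$ be bit strings of equal length, called \emph{pieces}, each initially held by at least one node. Node $v$ maintains a subspace $V_v\subseteq\mathbb{F}_2^K$ of vectors $a$ for which it can form $\sum_j a_jx_j$. Initially, $V_v$ is spanned by the unit vectors of the pieces that $v$ holds. In each round, every node $v$ draws a uniform $a\in V_v$ and a uniform target among the other $n-1$ nodes, all draws being independent. It sends $a$ and $\sum_j a_jx_j$ to the target. At the end of the round, every node enlarges its subspace by the vectors it received. Once $V_v=\mathbb{F}_2^K$, node $v$ has all pieces.

We keep the usual conventions for this protocol: a node may receive several pushes in one round, and the time to send the $K$-bit header $a$ is neglected.

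\begin{lemma}\label{lem}
Let $n\geq 2$ and $K\geq\log_2 n$. After $16K$ rounds of this protocol, all nodes have all $K$ pieces with probability at least $1-1/n$.
\end{lemma}

\begin{Proof}
Fix a nonzero $\mu\in\mathbb{F}_2^K$. Following \cite{haeupler}, call node $v$ \emph{informed} if $\langle a,\mu\rangle=1$ for some $a\in V_v$. Initially some node is informed, namely a holder of a piece $x_j$ with $\mu_j=1$, and informed nodes stay informed. An informed node sends a vector with $\langle a,\mu\rangle=1$ with probability $1/2$, because a nonzero linear functional on $V_v$ takes both values equally often. An uninformed node never sends such a vector, and it becomes informed exactly when it receives one.

When $m$ nodes are informed, let
\begin{align}
\Phi=\frac{n}{m}-1=\frac{n-m}{m}.
\end{align}
Condition on the state at the start of a round, and suppose that $m<n$. Let $B$ be the number of nodes newly informed in this round. Each informed node independently informs a given uninformed node with probability $\delta=\frac{1}{2(n-1)}$. Since $(1-\delta)^m\leq \frac{1}{1+m\delta}$ and $m\delta\leq\frac12$,
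\begin{align}
\mathbb{E}[B]\geq (n-m)\frac{m\delta}{1+m\delta}\geq\frac{m(n-m)}{3n}. \label{eq:growth}
\end{align}
Also $B\leq m$, since each node pushes only once. Thus, the value $\Phi'$ after the round satisfies
\begin{align}
\Phi-\Phi'=\frac{nB}{m(m+B)}\geq\frac{nB}{2m^2}. \label{eq:drop}
\end{align}
By (\ref{eq:growth}), the right side has mean at least $\Phi/6$. Hence $\mathbb{E}[\Phi']\leq\frac56\Phi$, and this also holds when $m=n$, where both sides vanish.

Initially $\Phi<n$, so its mean after $T$ rounds is at most $n(5/6)^T$. As long as some node is uninformed, $\Phi>1/n$. By Markov's inequality, some node is uninformed after $T$ rounds with probability at most $n^2(5/6)^T$.

Finally, if $V_v\neq\mathbb{F}_2^K$, then $V_v$ is orthogonal to some nonzero $\mu$, and $v$ is uninformed for that $\mu$. Take $T=16K$ and a union bound over $\mu$. Since $(5/6)^4<1/2$ and $2^K\geq n$, the probability that some node lacks a piece is at most
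\begin{align}
2^Kn^2(5/6)^{16K}\leq n^2\,2^{-3K}\leq\frac1n,
\end{align}
which proves the lemma.
\end{Proof}

As in \cite{ku}, if a file is sliced into $\ell$ pieces, then sending one piece takes $1/\ell$ of a slot.

\begin{corollary}\label{cor1}
For $n\geq2$, slice the file into $\ell=\lceil\log_2 n\rceil$ pieces and run binary RLC with PUSH, under the above conventions, in cycles of $16$ slots. Then $\mathbb{E}[X^i_t]<48$ for all $i$ and $t$.
\end{corollary}

\begin{Proof}
A cycle contains $16\ell$ rounds. By Lemma~\ref{lem} with $K=\ell$, each node fails with probability at most $1/n\leq 1/2$. Apply (\ref{eq:main}) with $c=16$ and $p=1/2$.
\end{Proof}

The header here has only $\lceil\log_2 n\rceil$ bits, the length of a node address. Theorem~\ref{thm1} applies equally to the uncoded INTERLEAVE protocol used in \cite{ku}, through the dissemination bound of \cite{sanghavi}. We neither use nor reprove that bound.

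\section{Gossiping with Many Files} \label{sect:multiple}

Now let each of the $n$ nodes be the source of its own file. Each file takes one slot to send and is updated at most once per slot, with arbitrary dependence between files. Let $X^{if}_t$ be the version age of file $f$ at node $i$, with $X^{if}_0=0$. Each cycle is an independent run of the protocol on the versions that the sources hold at its start. By symmetry of the network, all nodes have the same probability of receiving the whole library in a run.

\begin{theorem}[{cf.~\cite[Thm.~2]{ku}}]\label{thm2}
In this model, suppose that there are constants $c,n_0\in\mathbb{N}$ and $p\in[0,1)$ such that, for all $n>n_0$, one run delivers all $n$ files to a random node within $cn$ slots with probability at least $1-p$. Then, with cycles of $cn$ slots, for all $n>n_0$ and all $i$, $f$ and $t$,
\begin{align}
\mathbb{E}[X^{if}_t]< cn+\frac{cn}{1-p}=O(n).
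\end{align}
\end{theorem}

\begin{Proof}
Fix $i$ and $f$. Node $i$ fails to receive file $f$ with probability at most $p$, independently across cycles. Hence, the count (\ref{eq:count}) applies with $cn$ in place of $c$.
\end{Proof}

\subsection{An Achievable Gossiping Protocol: Binary RLC}

Lemma~\ref{lem} does not depend on where the pieces start. It therefore covers a library of any size, with any placement of the sources.

\begin{corollary}\label{cor2}
Consider $n\geq 2$ nodes and $M\geq1$ files as above, each with one source node. Slice every file into $\ell=\lceil(\log_2 n)/M\rceil$ pieces. Run binary RLC with PUSH on all pieces jointly, under the conventions of Section~\ref{sect:single}, in cycles of $16M$ slots. Then $\mathbb{E}[X^{if}_t]<48M$ for all $i$, $f$ and $t$.
\end{corollary}

\begin{Proof}
There are $K=M\ell\geq\log_2 n$ pieces, and a cycle contains $16K$ rounds. By Lemma~\ref{lem}, each node fails with probability at most $1/2$. Apply (\ref{eq:count}) to each file with cycle length $16M$ and $p=1/2$.
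\end{Proof}

For $M=n$ we have $\ell=1$, so no slicing takes place, and the protocol satisfies the hypothesis of Theorem~\ref{thm2} with $c=16$.

\section{Numerical Comparison}

The shorter proof does not weaken the constants. The bound stated in \cite{ku} is $\frac{c}{(1-p)^2}+\frac{c}{1-p}$, which is exactly $\frac{1}{1-p}$ times the right side of (\ref{eq:main}). This factor comes from the way the mean of the auxiliary process is estimated there; summing that series exactly would also remove it. Table~\ref{tab} evaluates the two formulas. For simulations of particular protocols, we refer to \cite{ku}.

\begin{table}[h]
\caption{Upper bounds on the expected age, divided by the cycle length.}
\label{tab}
\centering
\begin{tabular}{l|cccc}
\hline
failure probability $p$ & $0$ & $0.5$ & $0.9$ & $0.99$\\
\hline
bound of \cite{ku} & $2$ & $6$ & $110$ & $10100$\\
bound (\ref{eq:main}) & $2$ & $3$ & $11$ & $101$\\
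\hline
\end{tabular}
\end{table}

\section{Conclusion}

We proved the single-file and $n$-file age theorems of Kaswan and Ulukus, in their model of symmetric gossip with independent cycles, by counting missed updates. An update survives $j$ complete cycles as part of a node's age with probability at most $p^j$, and summing over $j$ gives both theorems. We also showed that one contraction inequality, combined with Haeupler's reduction, verifies the hypotheses of both theorems for binary RLC with PUSH.

\begin{thebibliography}{10}

\bibitem{demers}
A.~J. Demers, D.~H. Greene, C.~H. Hauser, W.~Irish, J.~Larson, S.~Shenker, H.~E. Sturgis, D.~C. Swinehart, and D.~B. Terry.
Epidemic algorithms for replicated database maintenance.
In \emph{ACM PODC}, August 1987.

\bibitem{deb}
S.~Deb, M.~M\'edard, and C.~Choute.
Algebraic gossip: a network coding approach to optimal multiple rumor mongering.
\emph{IEEE Transactions on Information Theory}, 52(6):2486--2507, June 2006.

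\bibitem{sanghavi}
S.~Sanghavi, B.~Hajek, and L.~Massouli\'e.
Gossiping with multiple messages.
\emph{IEEE Transactions on Information Theory}, 53(12):4640--4654, December 2007.

\bibitem{haeupler}
B.~Haeupler.
Analyzing network coding gossip made easy.
In \emph{ACM STOC}, 2011. Numbering follows arXiv:1010.0558.

\bibitem{yates}
R.~D. Yates.
The age of gossip in networks.
In \emph{IEEE ISIT}, July 2021.

\bibitem{ku}
P.~Kaswan and S.~Ulukus.
Timely gossiping with file slicing and network coding.
arXiv:2202.00649, February 2022.

\bibitem{survey}
P.~Kaswan, P.~Mitra, A.~Srivastava, and S.~Ulukus.
Age of information in gossip networks: A friendly introduction and literature survey.
arXiv:2312.16163.

\bibitem{kadota}
I.~Kadota, A.~Sinha, E.~Uysal-Biyikoglu, R.~Singh, and E.~Modiano.
Scheduling policies for minimizing age of information in broadcast wireless networks.
arXiv:1801.01803, January 2018.

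\bibitem{delfani}
E.~Delfani and N.~Pappas.
From timestamps to versions: Version AoI in single- and multi-hop networks.
arXiv:2507.23433, 2025.

\bibitem{mosk}
D.~Mosk-Aoyama and D.~Shah.
Fast distributed algorithms for computing separable functions.
\emph{IEEE Transactions on Information Theory}, 54(7), July 2008. arXiv:cs/0504029.

\end{thebibliography}
\end{document}
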